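# Online Selection with Prediction Intervals: Sharp Asymptotics for Random Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Lu, Tang and Zhang (ICML 2021) studied online selection when the optimal values are promised to lie in known intervals whose endpoints differ by a factor of at most $\Delta$. For random arrivals, they left open the optimal ratio for a single item and the extension to edge-weighted bipartite matching. We prove that in both problems the optimal competitive ratio is
$$\frac1e+\left(\frac{8\pi^2(e-1)^2}{e}+o(1)\right)\left(\frac{\ln\ln\Delta}{\ln\Delta}\right)^2\qquad\text{as }\Delta\to\infty .$$
The earlier guarantees in this regime were $1/e+\Theta(1/\ln^2\Delta)$ for a single item and $1/e$ for matching. We also strictly improve the single item guarantee for every $\Delta>1$. At $\Delta=100$, for example, the reported ratio $0.4482$ rises to $1/2$.

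## 1. Introduction

If items arrive in random order and nothing is known about their values, an online algorithm can secure a $1/e$ fraction of the optimum and no more. This holds for selecting one item (Dynkin, 1963; Correa et al., 2019) and for edge-weighted bipartite matching (Kesselheim et al., 2013). The hard instances use an enormous range of values, so even a crude estimate of the optimum might help.

The constrained adversary model of Jiang et al. (2021) makes this question quantitative. The algorithm receives an interval containing the largest value. In the matching problem, it receives one interval per offline vertex, containing the weight of the optimal edge at that vertex. The largest ratio $\Delta$ between the endpoints of an interval is called the *accuracy*. Jiang et al. settled the single item problem for adversarial arrivals. For random arrivals they gave a single item algorithm, but no impossibility result and no matching algorithm that exploits the order.

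### 1.1. Our Models and Contributions

Let $\Gamma_{\rm sec}(\Delta)$ and $\Gamma_{\rm mat}(\Delta)$ be the optimal competitive ratios under random arrivals for single item selection and for matching. Our main result determines the leading term of their advantage over $1/e$.

**Theorem 1.1.** *Let $C^*=8\pi^2(e-1)^2/e$. As $\Delta\to\infty$, both $\Gamma_{\rm sec}(\Delta)$ and $\Gamma_{\rm mat}(\Delta)$ equal*
$$\frac1e+(C^*+o(1))\left(\frac{\ln\ln\Delta}{\ln\Delta}\right)^2 .$$

A single item is the case of one offline vertex. The theorem therefore follows from the matching algorithm in Section 4 and the single item impossibility result in Section 5.

**Single Item Selection.** Jiang et al. (2021, Lemma 4.2) bound the ratio of a family of threshold rules and optimize the bound numerically. In Section 3 we show that the exact optimum of their bound is the solution $\Gamma_0(\Delta)\in(1/e,1]$ of
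$$\int_0^{1-\Gamma_0}\frac{dt}{\Gamma_0+t\ln t}=\ln\Delta, \tag{1}$$
and that $\Gamma_0(\Delta)=1/e+(2\pi^2/e+o(1))/\ln^2\Delta$. The true advantage over $1/e$ is thus larger by a factor of order $(\ln\ln\Delta)^2$. We also prove $\Gamma_{\rm sec}(\Delta)>\Gamma_0(\Delta)$ for every $\Delta>1$. Table 1 gives explicit values.

**Online Bipartite Matching.** The matching algorithm of Jiang et al. (2021, Theorems 5.1 and 5.2) works for any arrival order. Its guarantee is asymptotic to $1/\ln\Delta$ and is below $1/e$ for $\Delta\ge4.36$. In that range, the best random-order guarantee we know of is the $1/e$ of Kesselheim et al., which ignores the intervals. Since $\Gamma_{\rm mat}$ is non-increasing, Theorem 1.1 implies $\Gamma_{\rm mat}(\Delta)>1/e$ for every finite $\Delta$.

**Where the rate comes from.** To hold every algorithm to $1/e+\varepsilon$, the adversary must separate consecutive top values by a factor of about $1/\varepsilon$, since otherwise the second best item is worth too much. The interval then has room for only $N\approx\ln\Delta/\ln(1/\varepsilon)$ levels. Letting the waiting time depend on the level gains $\Theta(1/N^2)$. Equating this with $\varepsilon$ gives the rate.

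### 1.2. Related Work

**Algorithms with predictions.** Secretary and matching problems with predictions that may be wrong were studied by Antoniadis et al. (2020), Fujii and Yoshida (2023) and Beyhaghi et al. (2026). Their guarantees depend on the realized prediction error, whereas ours are worst-case over a known range.

**Secretary Problem.** Gravin et al. (2022) study how large a value range is needed before numerical values stop helping to identify the maximum. Mahdian et al. (2026) minimize additive regret for values in $[0,1]$. They analyze the rules of Section 3 through relaxations that retain the few largest values, and our Lemma 3.1 is in the same spirit. Section 5 uses a linear program in the style of Buchbinder et al. (2014). Its squared-sine prior is borrowed from minimax estimation of a bounded mean (Bickel, 1981).

**Online Bipartite Matching.** For adversarial arrivals and known sets of possible weights, Ma and Simchi-Levi (2020) give tight ratios. For random arrivals with vertex weights, which corresponds to $\Delta=1$, Peng and Tang (2026) achieve $0.698$. Our Algorithm 1 builds on the proposals of Kesselheim et al. (2013), and its analysis uses the deferred-decision view of greedy matching from Korula and Pál (2009). Algorithm 2 and its independence property are essentially due to Reiffenhäuser (2019). We extract an additional term from its guarantee.

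## 2. Preliminaries

An instance is a bipartite graph with known offline side $L$, online side $R$ and weights $w_{uv}\ge0$. Missing edges have weight zero. The algorithm knows $n=|R|$, $\Delta$ and a number $p_v>0$ for each $v\in L$. Online vertices arrive in uniformly random order, reveal their edges, and are matched or rejected irrevocably.

The promise is that some maximum-weight matching $M^*$ has $w_{uv}\in[p_v,\Delta p_v]$ on all its edges. Jiang et al. also require $M^*$ to cover $L$. Our algorithms do not need this, and our hard instances satisfy it. Write $\mathrm{OPT}=w(M^*)$. An algorithm is $\Gamma$-competitive if $\mathbb E[\mathrm{ALG}]\ge\Gamma\cdot\mathrm{OPT}$ on every instance that satisfies the promise, for every $n$. The optimal ratio is the supremum of such $\Gamma$.

We break ties using a fixed order on $R$ that is independent of the arrival order. Such an order is obtained by giving the vertices independent random labels and conditioning on them. An algorithm may also assume independent uniform arrival times in $[0,1]$, since it can sample and sort $n$ such times itself. We write $S_t$ for the set of vertices arriving before time $t$.

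## 3. Single Item: Every Accuracy

Normalize the interval to $[1,\Delta]$. Let $v_1\ge v_2$ be the two largest values, with $v_2=0$ if $n=1$. A *record* is an item that is the best so far when it arrives. Conditional on $S_t$, the probability of no record in $[s,t)$ is at least $s/t$.

**Time-dependent Threshold Algorithm.** Fix a non-increasing function $\tau:[0,\Delta]\to[0,1]$ with $\tau=1$ on $[0,1)$. Accept the first record whose value $y$ and arrival time $t$ satisfy $t\ge\tau(y)$.

This is the rule of Jiang et al., with $\tau$ the inverse of their threshold function $h$.

### 3.1. Analysis

Define the following functions on $[0,1]$, with $0\ln0=0$:
$$F(s)=s-s\ln s,\qquad Q(s)=-s\ln s-s(1-s).$$
The function $F$ increases strictly from $0$ to $1$, and $Q>0$ on $(0,1)$.

**Lemma 3.1.** *The threshold algorithm satisfies*
$$\mathbb E[\mathrm{ALG}]\ge\int_0^{v_2}(F+Q)(\tau(y))\,dy+(v_1-v_2)F(\tau(v_2))-v_1\tau(v_1). \tag{2}$$

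*Proof.* Let $t_1,t_2$ be the arrival times of the two best items. For $s\ge\tau(v_1)$, let $\mathcal E_s$ be the event that $t_1\ge\tau(v_1)$ and no record arrives in $[s,t_1)$. Then
$$\Pr[\mathcal E_s]\ge s-\tau(v_1)+\int_s^1\frac st\,dt=F(s)-\tau(v_1).$$
For $s=\tau(v_2)$, the algorithm selects the best item on $\mathcal E_s$. This bounds $\Pr[\mathrm{ALG}\ge y]$ for $v_2<y\le v_1$.

Now let $0<y\le v_2$ and $s=\tau(y)$. Let $\mathcal E'_s$ be the event that $s<t_2<t_1$ and no record arrives in $[s,t_2)$. It is disjoint from $\mathcal E_s$ and has probability at least $\int_s^1(1-t)(s/t)\,dt=Q(s)$. Any item accepted before time $s$ has value above $y$. If none is accepted before $s$, the algorithm takes the best item on $\mathcal E_s$ and the second best on $\mathcal E'_s$. Hence $\Pr[\mathrm{ALG}\ge y]\ge(F+Q)(s)-\tau(v_1)$. Integrating over $y$ gives (2). $\square$

The guarantee of Jiang et al. (2021, Lemma 4.2) is
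$$\inf_{v\in[1,\Delta]}\left\{-\tau(v)\ln\tau(v)+\frac1v\int_{\tau(v)}^1h(x)\ln\frac1x\,dx\right\}=\inf_{v\in[1,\Delta]}\left\{\frac{\Phi(v)}v-\tau(v)\right\}, \tag{3}$$
where $\Phi(v)=\int_0^vF(\tau(y))\,dy$. The equality follows from $h(x)=\int_0^\Delta\mathbf 1[x<\tau(y)]\,dy$, which holds almost everywhere.

**Lemma 3.2.** *The maximum of (3) over $\tau$ is $\Gamma_0(\Delta)$, as defined in (1). Moreover, $\Gamma_0(\Delta)=1/e+(2\pi^2/e+o(1))/\ln^2\Delta$.*

*Proof.* Let $\Lambda(\Gamma)=\int_0^{1-\Gamma}dt/(\Gamma+t\ln t)$. On $(1/e,1]$, this function decreases continuously and strictly from $\infty$ to $0$.

Suppose (3) equals $\Gamma>1/e$, and set $\xi(v)=\Phi(v)/v-\Gamma$. Then $\tau(v)\le\xi(v)\le1-\Gamma=\xi(1)$. Almost everywhere,
$$v\xi'=F(\tau)-\xi-\Gamma\le-(\Gamma+\xi\ln\xi).$$
Separating variables gives $\ln\Delta\le\Lambda(\Gamma)$, so $\Gamma\le\Gamma_0$.

Conversely, the solution of
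$$v\tau'=-(\Gamma+\tau\ln\tau),\qquad\tau(1)=1-\Gamma, \tag{4}$$
reaches zero at $v=e^{\Lambda(\Gamma)}$. Until then it satisfies $\Phi(v)=v(\Gamma+\tau(v))$, as one checks by differentiating. So $\Gamma_0$ is attained.

Finally, $1/e+t\ln t$ vanishes only at $t=1/e$, where its second derivative is $e$. Thus $\Lambda(1/e+\varepsilon)\sim\pi\sqrt{2/(e\varepsilon)}$, which gives the asymptotics. $\square$

### 3.2. Optimization

**Theorem 3.1.** *For every $\Delta>1$, we have $\Gamma_{\rm sec}(\Delta)>\Gamma_0(\Delta)$.*

*Proof.* Take $\Gamma$ slightly above $\Gamma_0$ and put $\Delta'=e^{\Lambda(\Gamma)}<\Delta$. Let $\tau$ solve (4) on $[1,\Delta']$ and vanish afterwards. The right side of (2) is then $\Gamma\min\{v_1,\Delta'\}+H$, where
$$H=\int_0^{v_2}Q(\tau(y))\,dy+\int_{v_2}^{v_1}\big(F(\tau(v_2))-F(\tau(y))\big)\,dy\ge0 .$$
It suffices to show $H\ge\Gamma(\Delta-\Delta')$ whenever $v_1>\Delta'$.

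Fix $1<y_1<y_2<y_3<\Delta$, and take $\Gamma$ close enough to $\Gamma_0$ that $y_3<\Delta'$. If $v_2\ge y_1$, then $H\ge\int_1^{y_1}Q(\tau(y))\,dy$. Otherwise $H\ge(y_3-y_2)\big(F(\tau(y_1))-F(\tau(y_2))\big)$. Both bounds have positive limits as $\Gamma\downarrow\Gamma_0$, while $\Delta-\Delta'\to0$. $\square$

**Explicit Ratios.** Given $\Gamma\in(1/e,1)$, let $s_1>\dots>s_m=0$ be the multiples of $1/50$ in $[0,1-\Gamma)$. Start from $b_0=1$ and $A_1=1-F(s_1)$, and compute
$$b_i=\min_{j\le i}\frac{A_j}{(\Gamma+s_i-F(s_j))^+},\qquad A_{i+1}=A_i+(b_i-b_{i-1})Q(s_i)+b_i\big(F(s_i)-F(s_{i+1})\big),$$
where division by zero gives $\infty$.

The $b_i$ increase. First, $b_1>1$ because $\Gamma+s_1<1$. For $i>1$, the terms with $j<i$ exceed $b_{i-1}$ because $s_i<s_{i-1}$. So does the term $j=i$, because
$$A_i+b_{i-1}F(s_i)\ge A_{i-1}+b_{i-1}F(s_{i-1})\ge(\Gamma+s_{i-1})b_{i-1}.$$

Set $\tau=s_i$ on $[b_{i-1},b_i)$. If $v_1$ and $v_2$ lie in the $i$-th and $j$-th of these intervals, the right side of (2) is at least $A_j+(F(s_j)-s_i)v_1\ge\Gamma v_1$. If $v_2<1$, it equals $(1-s_i)v_1\ge\Gamma v_1$. The rule is therefore $\Gamma$-competitive for every $\Delta<b_m$. Evaluating the recursion gives the following table.

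| $\Delta$ | Jiang et al., 100 steps | Our ratio $\Gamma$ | Steps $m$ | $b_m$ exceeds |
|---|---|---|---|---|
| 1.5 | 0.7786 | **0.795** | 11 | 1.52 |
| 3 | 0.6304 | **0.670** | 17 | 3.10 |
| 10 | 0.5242 | **0.570** | 22 | 12.1 |
| 100 | 0.4482 | **0.500** | 25 | 117 |

*Table 1. Guarantees for a single item under random arrivals.*

## 4. Online Edge-weighted Bipartite Matching: Random Arrivals

**Theorem 4.1.** *For every $C<C^*$ and all sufficiently large $\Delta$, there is a matching algorithm with competitive ratio at least $1/e+C(\ln\ln\Delta/\ln\Delta)^2$.*

The role of the second best item is played by
$$\mathrm{OPT}_2=\max\{w(M):M\text{ is a matching sharing no edge with }M^*\}.$$
We randomize between two algorithms. The first gains the desired amount over $\mathrm{OPT}/e$ but loses a vanishing multiple of $\mathrm{OPT}_2$. The second gains a constant multiple of $\mathrm{OPT}_2$, so running it with small probability repays the loss.

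**Parameters.** Set
$$\lambda=\ln\Delta,\qquad r=\frac{\lambda^2}{\ln^6\lambda},\qquad\delta=\frac{\ln r}{\lambda},\qquad\theta=\delta^2\ln\lambda .$$
Then $\delta\sim2\ln\lambda/\lambda$, $\theta=o(\delta)$ and $\theta r\ln(1/\delta)=O(1/\ln^2\lambda)$.

Fix $\kappa\in(0,\pi)$ and $\gamma>0$ with $\kappa(1/2+\gamma)<\pi/2$. Define
$$\varphi(z)=\frac{2(e-1)\kappa}{e}\tan\big(\kappa(\tfrac12-z)\big)\qquad\text{for }z\in[-\gamma,1+\gamma],$$
and extend it continuously by constants to $[-\infty,\infty]$. This function is bounded, non-increasing and Lipschitz. Direct substitution gives
$$-(e-1)\varphi'(z)-\frac e2\varphi(z)^2=c_\kappa:=\frac{2(e-1)^2\kappa^2}{e}\qquad\text{for }z\in[0,1]. \tag{5}$$
Put $t_\pm=1/e\pm\delta\varphi(-\gamma)$ and $T=1-\delta^3$. We take $\Delta$ large, so in particular $r>1$ and $1/3\le t_-<t_+<T$. In this section, all $O(\cdot)$ and $o(\cdot)$ terms may depend on $\kappa$ and $\gamma$ but are uniform over instances.

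**Thresholds from the greedy matching.** For $S\subseteq R$, let $M(S)$ be a maximum-weight matching between $S$ and $L$. Let $\mathrm{Gr}(S)$ be the greedy matching, which scans the positive edges in a fixed order of non-increasing weight. Let $a_v(S)$ be the weight of the edge of $\mathrm{Gr}(S)$ at $v$, or zero if there is none. Define
$$\tau_v(S)=\frac1e+\delta\,\varphi\!\left(\frac{\ln(a_v(S)/p_v)}{\lambda}\right)\in[t_-,t_+].$$

We say that $S$ is *$v$-crowded* if $\mathrm{Gr}(S)$ matches $v$ to some $x$ and $a_v(S-x)>a_v(S)/r$. For nonempty $S$, the *nominee* of $v$ in $S$ is its partner in $M(S)$. If $v$ has no partner, its nominee is the first vertex of $S$ in the tie-breaking order.

> **Algorithm 1: Thresholds with vetoes**
>
> Initially every offline vertex is open. When $u$ arrives at time $t$, let $S=S_t+u$. We say that $u$ *calls* each $v\in L$ whose nominee in $S$ is $u$. For each such call:
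>
> 1. If $S$ is $v$-crowded, *veto* the call independently with probability $\theta$.
> 2. If $t\ge\tau_v(S)$, the call is not vetoed, and $v$ is open, then close $v$.
> 3. If $v$ has just been closed and $(u,v)\in M(S)$, match $u$ to $v$.

Calls and vetoes are defined whether or not $v$ is open.

### 4.1. Analysis of Algorithm 1

**Lemma 4.1.** *(a) If $S\subseteq S'$, then $a_v(S)\le a_v(S')$, and hence $\tau_v(S)\ge\tau_v(S')$.*

*(b) For $0<s\le t$, conditional on $S_t$, the probability that $v$ receives no call in $[s,t)$ is at least $s/t$.*

*Proof.* (a) Run the greedy scans for $S$ and $S'$ together. We claim two invariants:

- Every offline vertex matched in the first run is matched in the second.
- Every vertex of $S$ matched in the second run is matched in the first.

If the first run takes $(x,v')$, then $x$ is free in the second run, so $v'$ is matched there after this step. If the second run takes $(x,v')$ with $x\in S$, then $v'$ is free in the first run, so $x$ is matched there after this step. The invariants follow by induction. Thus $v$ is matched no later in the second run than in the first.

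(b) Assume $m=|S_t|\ge1$. Condition also on the sorted arrival times, and suppose $k$ of them precede $s$. Reveal the order backwards. Given the later arrivals, the $j$-th arrival is uniform in a known set of size $j$, so it calls $v$ with probability $1/j$. The probability of no call is therefore $\prod_{j=k+1}^m(1-1/j)=k/m$, whose expectation is $s/t$. $\square$

Let $\mathcal B_v(t)$ be the event that $v$ receives exactly one call in $[t_-,t)$, and that this call comes after $t_+$ and is vetoed. Put $\beta_v(S,t)=\Pr[\mathcal B_v(t)\mid S_t=S]$. This quantity is at most $\theta$, vanishes for $t\le t_+$, and does not depend on vertices outside $S$. For $u\notin S$, define
$$\psi_{uv}(S,t)=\mathbf 1[t\ge\tau_v(S+u)]\,\big(1-\theta\,\mathbf 1[S+u\text{ is }v\text{-crowded}]\big)\left(\min\Big\{1,\frac{\tau_v(S)}t\Big\}+\beta_v(S,t)\right).$$

**Lemma 4.2.** *Algorithm 1 satisfies*
$$\mathbb E[\mathrm{ALG}_1]\ge\sum_{(u,v)\in M^*}w_{uv}\int_0^1\mathbb E[\psi_{uv}(S_t-u,t)]\,dt-O(\delta)\,\mathrm{OPT}_2 .$$

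*Proof.* Condition on $S_t=S$. By Lemma 4.1(a), no call before $\min\{t,\tau_v(S)\}$ closes $v$. So $v$ is open at time $t$ if it receives no call in $[\tau_v(S),t)$. It is also open on the disjoint event $\mathcal B_v(t)$. By Lemma 4.1(b), if $u$ arrives at time $t$ and $(u,v)\in M(S+u)$, then this edge is selected with probability at least $\psi_{uv}(S,t)$.

The event $u\in S_t$ has probability $t$ and is independent of $S_t-u$. Hence
$$\mathbb E[\mathrm{ALG}_1]\ge\int_{t_-}^1\frac1t\,\mathbb E\Big[\sum_{(u,v)\in M(S_t)}w_{uv}\psi_{uv}(S_t-u,t)\Big]dt .$$
We now replace $M(S_t)$ by $M^*_t$, the set of edges of $M^*$ whose online endpoint lies in $S_t$. Optimality of $M(S_t)$ gives
$$w(M_t^*\setminus M(S_t))\le w(M(S_t)\setminus M^*_t)\le\mathrm{OPT}_2 .$$
So if all values of $\psi$ at time $t$ lie in $[\alpha,\alpha']$ with $\alpha\ge0$, the replacement increases the sum by at most $(\alpha'-\alpha)\mathrm{OPT}_2$.

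On $[t_-,t_+]$, which has length $O(\delta)$, use the range $[0,1]$. For $t>t_+$, use the range $[(1-\theta)t_-/t,\ t_+/t+\theta]$, which has length $O(\delta)$. The total error is $O(\delta)\mathrm{OPT}_2$. Applying the same independence once more gives the lemma. $\square$

Fix $(u,v)\in M^*$ and write
$$z=\frac{\ln(w_{uv}/p_v)}\lambda\in[0,1],\qquad\tau^*=\frac1e+\delta\varphi(z),\qquad X=S_t-u .$$
The set $X$ contains each vertex of $R-u$ independently with probability $t$. We track three probabilities, dropping the subscripts when the edge is clear:
$$f_{uv}(t)=\Pr[(u,v)\notin\mathrm{Gr}(X+u)],\quad d_{uv}(t)=\Pr[a_v(X)>w_{uv}/r],\quad q_{uv}(t)=\Pr[X\text{ is }v\text{-crowded}].$$
The first two can be charged to $\mathrm{OPT}_2$.

**Lemma 4.3.** *For $0<t<1$,*
$$\sum_{(u,v)\in M^*}w_{uv}f_{uv}(t)\le\frac{2\,\mathrm{OPT}_2}t,\qquad\sum_{(u,v)\in M^*}w_{uv}d_{uv}(t)\le\frac{r\,\mathrm{OPT}_2}{1-t}.$$

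*Proof.* The matching $\mathrm{Gr}(S_t)\setminus M^*$ has weight at most $\mathrm{OPT}_2$. If $u\in S_t$ and $(u,v)\notin\mathrm{Gr}(S_t)$, then $(u,v)$ touches an edge of this matching that is at least as heavy. Each such edge touches at most two edges of $M^*$. If $u\notin S_t$ and $a_v(S_t)>w_{uv}/r$, then the same matching has an edge at $v$ of weight above $w_{uv}/r$. Take expectations, using that the event $u\in S_t$ is independent of $X$. $\square$

The next lemma is the source of the gain. Unless crowding is common, the threshold of $v$ is later than $\tau^*$ on average while $u$ is absent.

**Lemma 4.4.** *For $t\in[1/3,1)$,*
$$\mathbb E[\tau_v(X)]\ge\tau^*-\frac{\delta^2\varphi'(z)}t-O\big(\delta^3+\delta f(t)+\delta^2d(t)+\delta^2q(t)\big).$$

*Proof.* We first reduce the greedy matching at $v$ to a list. Scan all positive edges between $R-u$ and $L$ in greedy order. Skip $(x,v')$ if $x$ has been deleted or $v'$ has been marked. Otherwise:

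- If $v'\ne v$, inspect whether $x\in X$, mark $v'$ if so, and delete $x$ in either case.
- If $v'=v$, append $x$ to a list and delete it without inspection.

The vertex $v$ is never marked. Listed vertices are never inspected. Conditional on the transcript of the scan, they therefore belong to $X$ independently with probability $t$.

Until the first listed vertex in $X$ is reached, the scan reproduces $\mathrm{Gr}(X)$. That vertex is therefore the greedy partner of $v$, and $v$ is unmatched if no listed vertex is in $X$. Removing the partner from $X$ leaves the transcript unchanged, so the next listed vertex in $X$ then becomes the partner.

Condition on the transcript. Let $y_1\ge y_2\ge\cdots$ be the weights of the listed edges. Continue the list with zeros, each also sampled with probability $t$, and set $y_0=w_{uv}$. The index $I\ge1$ of the first sampled entry is geometric with mean $1/t$, and $a_v(X)=y_I$.

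Let $j\ge0$ be the least index with $y_{j+1}>y_j/r$, or $\infty$ if there is none. Put $Y=\max\{0,\log_r(w_{uv}/a_v(X))\}\in[0,\infty]$. Then $Y\ge\min\{I,j\}$. So $(I-Y)^+=0$ if $j=\infty$, and otherwise its conditional expectation is at most $(1-t)^j/t$. For finite $j$ there are two cases:

- If $j=0$, then $a_v(X)>w_{uv}/r$ with conditional probability at least $t$.
- If $j\ge1$, the first two sampled entries are $j$ and $j+1$ with conditional probability $(1-t)^{j-1}t^2$. In that case $X$ is $v$-crowded.

Averaging over transcripts gives
$$\mathbb E[(I-Y)^+]\le d(t)/t^2+q(t)/t^3. \tag{6}$$

Unless $a_v(X)>w_{uv}$, we have $\tau_v(X)=1/e+\delta\varphi(z-\delta Y)$. By Lemma 4.1(a), the exception has probability at most $f(t)$, so it changes the expectation by $O(\delta f(t))$. Since $\varphi$ is non-increasing and Lipschitz,
$$\varphi(z-\delta Y)\ge\varphi(z-\delta I)-O(\delta)(I-Y)^+ .$$
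Finally, $\varphi(z-x)=\varphi(z)-x\varphi'(z)+O(x^2)$ for all $x\ge0$. This is Taylor's theorem for $x\le\gamma$, and it follows from the Lipschitz bound for $x>\gamma$. Take $x=\delta I$ and use $\mathbb E[I]=1/t$, $\mathbb E[I^2]=O(1)$ and (6). $\square$

When crowding is common, the vetoes make up for it.

**Lemma 4.5.**
$$\int_{t_+}^T\mathbb E[\beta_v(X,t)]\,dt\ge\frac\theta{18}\int_{t_+}^T(T-s)\,q(s)^2\,ds .$$

*Proof.* Run Algorithm 1 on $R-u$. In this run, $\Pr[\mathcal B_v(t)]=\mathbb E[\beta_v(X,t)]$.

For a nonempty set $S$, the density of a call to $v$ at time $s$ with arrived set $S$ is $\Pr[S_s=S]/s$. Indeed, the nominee must arrive at $s$, the rest of $S$ earlier, and all other vertices later. Given this, there is no call in $[t_-,s)$ with probability at least $t_-/s\ge1/3$. The later calls are conditionally independent of the earlier ones, and have the same law as they do given $S_s=S$. Summing over $v$-crowded sets $S$ gives
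$$\Pr[\mathcal B_v(t)]\ge\frac\theta3\int_{t_+}^t\Pr[S_s\text{ is }v\text{-crowded and }v\text{ has no call in }(s,t)]\,ds .$$
By Lemma 4.1(b), a call in $(s,t)$ has probability at most $1-s/t\le3(t-s)$. So the integrand is at least $(q(s)-3(t-s))^+$. Now integrate over $t$, using $\int_0^D(q-3x)^+dx\ge Dq^2/6$ for $D,q\in[0,1]$. $\square$

**Lemma 4.6.** *Algorithm 1 satisfies*
$$\mathbb E[\mathrm{ALG}_1]\ge\Big(\frac1e+(c_\kappa-o(1))\delta^2\Big)\mathrm{OPT}-O\Big(\frac1{\ln^2\lambda}\Big)\mathrm{OPT}_2 .$$

*Proof.* Fix $(u,v)\in M^*$. If $(u,v)\in\mathrm{Gr}(X+u)$, then $\tau_v(X+u)=\tau^*\le\tau_v(X)$. Hence
$$\mathbb E[\psi_{uv}(X,t)]\ge\tau^*/t-\theta-f(t)\qquad\text{for }t\in[\tau^*,t_+].$$
If in addition $a_v(X)\le w_{uv}/r$, then $X+u$ is not $v$-crowded. Hence
$$\mathbb E[\psi_{uv}(X,t)]\ge\mathbb E[\tau_v(X)]/t+\mathbb E[\beta_v(X,t)]-2\theta\big(f(t)+d(t)\big)\qquad\text{for }t\in[t_+,T].$$
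Integrate these bounds and apply Lemmas 4.4 and 4.5. For some constant $K$,
$$\begin{aligned}\int_0^1\mathbb E[\psi_{uv}(X,t)]\,dt\ge{}&\tau^*\ln\frac T{\tau^*}-\delta^2\varphi'(z)\int_{t_+}^T\frac{dt}{t^2}-o(\delta^2)\\&+\int_{t_+}^T\Big(\frac\theta{18}(T-t)q(t)^2-K\delta^2q(t)\Big)dt\\&-K\int_{t_-}^T\big(\delta f(t)+\theta d(t)\big)\,dt .\end{aligned}$$

In the first line, $\tau^*\ln(T/\tau^*)=1/e-(e/2)\delta^2\varphi(z)^2+O(\delta^3)$ and $\int_{t_+}^Tt^{-2}dt=e-1+O(\delta)$. By (5), this line equals $1/e+(c_\kappa-o(1))\delta^2$.

In the second line, minimize the integrand over $q\in[0,1]$ and recall that $\theta=\delta^2\ln\lambda$. The line is at least
$$-\delta^2\int_0^1\min\Big\{K,\frac{9K^2}{2x\ln\lambda}\Big\}dx=-o(\delta^2).$$

Multiply the third line by $w_{uv}$ and sum over $M^*$. By Lemma 4.3, the total loss is
$$O\big(\delta+\theta r\ln(1/\delta)\big)\mathrm{OPT}_2=O(1/\ln^2\lambda)\,\mathrm{OPT}_2 .$$
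Lemma 4.2 completes the proof. $\square$

### 4.2. Recovering the Loss

The second algorithm does not use the predictions. It first inserts isolated online vertices at uniformly random positions, so that $n\ge\max\{3|L|+3,\delta^{-3}\}$. Let $u_k$ be the $k$-th arrival and $R_k=\{u_1,\dots,u_k\}$. Put $k_0=\lfloor n/e\rfloor$, so that $k_0\ge|L|$.

> **Algorithm 2: Matching to the remaining vertices** (after Reiffenhäuser, 2019)
>
> Reject the first $k_0$ arrivals and set $L_{k_0}=L$. For $k=k_0+1,\dots,n$:
>
> 1. Compute a maximum-weight matching between $R_k$ and $L_{k-1}$ that covers $L_{k-1}$, using zero-weight pairs if needed. The choice depends only on these two sets.
> 2. If $u_k$ has a partner $v$, select $(u_k,v)$ and set $L_k=L_{k-1}-v$. Otherwise set $L_k=L_{k-1}$.

Selecting a zero-weight pair simply discards $v$.

**Lemma 4.7.** *For large $\Delta$, Algorithm 2 satisfies $\mathbb E[\mathrm{ALG}_2]\ge(1/e-\delta^3)\mathrm{OPT}+\mathrm{OPT}_2/100$.*

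*Proof.* We show by induction that $L_k$ is independent of $R_k$. This is clear for $k=k_0$. If it holds for $k-1$, then $L_{k-1}$ is independent of $(R_k,u_k)$. Given $R_k$ and $L_{k-1}$, the vertex $u_k$ is therefore uniform in $R_k$. So each vertex of $L_{k-1}$ is removed with probability $1/k$, and these events are disjoint. This transition law does not depend on $R_k$, which completes the induction.

It follows that $\Pr[v\in L_{k-1}]=\rho_k:=k_0/(k-1)$. For $v'\ne v$,
$$\Pr[v,v'\in L_{k-1}]=\prod_{i=k_0+1}^{k-1}(1-2/i)\le\rho_k^2 .$$
Moreover, the expected gain at step $k$ is $1/k$ times the expected weight of the matching computed at that step.

To bound this weight, take the edges of $M^*$ between $R_k$ and $L_{k-1}$. Over all steps they contribute
$$\sum_{k>k_0}\frac1k\cdot\frac kn\,\rho_k\,\mathrm{OPT}\ge\frac{k_0}n\ln\frac n{k_0}\,\mathrm{OPT}\ge\Big(\frac1e-\frac1n\Big)\mathrm{OPT}.$$
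Let $M_2$ attain $\mathrm{OPT}_2$. We may also add every $(u,v)\in M_2$ with $u\in R_k$ and $v\in L_{k-1}$, provided that the $M^*$-partner of $v$ is not in $R_k$ and the $M^*$-partner of $u$ is not in $L_{k-1}$. A missing partner imposes no condition. Since $(u,v)\notin M^*$, this event has probability at least $\frac kn(1-\frac kn)\rho_k(1-\rho_k)$.

For large $n$ and $n/2\le k\le3n/4$, this probability is at least $(3/16)^2$, and the sum of $1/k$ over these steps is at least $1/3$. The added edges thus contribute at least $\mathrm{OPT}_2/100$. $\square$

*Proof of Theorem 4.1.* Run Algorithm 2 with probability $1/\ln\lambda$ and Algorithm 1 otherwise. By Lemmas 4.6 and 4.7, the resulting coefficient of $\mathrm{OPT}_2$ is at least $1/(100\ln\lambda)-O(1/\ln^2\lambda)$, which is positive for large $\Delta$. The coefficient of $\mathrm{OPT}$ is
$$\frac1e+(c_\kappa-o(1))\delta^2=\frac1e+(4c_\kappa-o(1))\Big(\frac{\ln\lambda}\lambda\Big)^2 .$$
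Since $4c_\kappa\to C^*$ as $\kappa\uparrow\pi$, we can fix $\kappa$ with $4c_\kappa>C$. $\square$

## 5. Optimality

**Theorem 5.1.** $\Gamma_{\rm sec}(\Delta)\le1/e+(C^*+o(1))(\ln\ln\Delta/\ln\Delta)^2$.

Consider the following game with $N$ levels. In instance $\mathcal I_j$, for $1\le j\le N$, items $1,\dots,j$ arrive at independent uniform times and reveal their numbers. The player does not know $j$, may accept one item, and wins by accepting item $j$.

**Lemma 5.1.** *Every randomized strategy wins some instance with probability at most*
$$\frac1e+\Big(\frac{2\pi^2(e-1)^2}e+o(1)\Big)\frac1{N^2}.$$

*Proof.* Let $x_j(t)$ be the probability of winning $\mathcal I_j$ given that item $j$ arrives at time $t$. For $m<j$, the instances $\mathcal I_j$ and $\mathcal I_m$ look identical until an item above $m$ arrives. Since at most one item is accepted,
$$x_j(t)+\sum_{m<j}\int_0^tx_m(s)(1-s)^{j-1-m}\,ds\le1 . \tag{7}$$

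Put $\omega=\pi/(N+1)$. Let $\mu(x)=\sin^2(\omega x)$ on $[0,N+1]$ and $\mu(x)=0$ afterwards, and write $\mu_m=\mu(m)$. The derivative $\mu'$ is $2\omega^2$-Lipschitz, and $Z:=\sum_m\mu_m=(N+1)/2$. We bound the weighted average $Z^{-1}\sum_m\mu_m\int_0^1x_m$ of the winning probabilities.

*A dual solution.* For $1\le m\le N$, define
$$U_m(s)=\sum_{k\ge1}\mu_{m+k}\frac{(1-s)^k}k,\qquad g_m=(\mu_m-U_m)^+,\qquad V_m(s)=\sum_{j=m+1}^N(1-s)^{j-1-m}\int_s^1g_j(t)\,dt .$$
Let $s_m$ be the least $s\in[0,1]$ with $U_m(s)\le\mu_m$. By log-concavity, $\mu_{m+k}/\mu_m$ is non-increasing in $m$. Hence $s_1\ge\dots\ge s_N$.

For $s\ge s_m$, we may therefore substitute $g_j=\mu_j-U_j$ in $V_m(s)$. The coefficient of $\mu_{m+i}$ becomes
$$(1-s)^i\Big(1-\sum_{k=1}^{i-1}\frac1{k(k+1)}\Big)=\frac{(1-s)^i}i ,$$
so $V_m(s)=U_m(s)$. For $s<s_m$, we have $V_m(s)\ge V_m(s_m)=\mu_m$. Thus $g_m+V_m\ge\mu_m$ everywhere. Multiplying (7) by $g_j(t)$, integrating and summing gives
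$$\sum_m\mu_m\int_0^1x_m\le\sum_m\int_0^1g_m=\sum_m\int_{1/e}^1(\mu_m-U_m)+\sum_mE_m, \tag{8}$$
where $E_m$ is the integral of $|\mu_m-U_m|$ over the interval between $s_m$ and $1/e$.

*The main term.* We have $\sum_m\mu_{m+k}=Z-O(\omega^2k^3)$. Hence $\sum_mU_m(s)=-Z\ln s+O(\omega^2)$ for $s\ge1/e$. The first sum on the right of (8) is therefore $Z/e+O(\omega^2)$.

*The correction.* Expanding $\mu_{m+k}=\mu_m+k\mu'(m)+O(\omega^2k^2)$ gives
$$D_m:=U_m(1/e)-\mu_m=2(e-1)\,\omega\sin(\omega m)\cos(\omega m)+O(\omega^2).$$
Since $U_m$ is monotone, $E_m\le|D_m|$. So the indices within $N^{1/3}$ of $0$ or $N+1$ contribute $O(N^{-4/3})=o(1/N)$ in total.

For the other indices, $\omega/\sin(\omega m)=o(1)$ uniformly. Thus $D_m=o(\mu_m)$, and the same expansion gives $-U_m'(s)=(1+o(1))\mu_m/s$ uniformly on $[1/4,1/2]$. It follows that $s_m=1/e+o(1)$ and
$$E_m=(1+o(1))\frac{D_m^2}{2e\mu_m}=\frac{2(e-1)^2}e\,\omega^2\cos^2(\omega m)+o(\omega^2).$$
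The squared cosines sum to $(1+o(1))Z$. Dividing (8) by $Z$ proves the lemma. $\square$

*Proof of Theorem 5.1.* Let $\lambda=\ln\Delta$ and $N=\lfloor\lambda/(2\ln\lambda)\rfloor$. Give item $i$ the value $\Delta^{(i-1)/(N-1)}$, and pad each $\mathcal I_j$ with zeros to $n$ items. The largest value lies in $[1,\Delta]$, and every other value is at most $\lambda^{-2}$ times as large. A $\Gamma$-competitive algorithm therefore selects the largest item with probability at least $\Gamma-\lambda^{-2}$ on each padded instance.

Such an algorithm yields a strategy for the game. Present an item arriving at time $t$ in position $\lceil nt\rceil$, and fill unused positions with zeros. Two items collide with probability at most $N^2/n$. Conditional on no collision, the order is uniform. So the strategy wins every $\mathcal I_j$ with probability at least $\Gamma-\lambda^{-2}-N^2/n$. Apply Lemma 5.1 and let $n\to\infty$ to obtain
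$$\Gamma\le\frac1e+\Big(\frac{2\pi^2(e-1)^2}e+o(1)\Big)\frac{4\ln^2\lambda}{\lambda^2}+\frac1{\lambda^2}=\frac1e+(C^*+o(1))\Big(\frac{\ln\lambda}\lambda\Big)^2 .\qquad\square$$

Since $\Gamma_{\rm mat}\le\Gamma_{\rm sec}$, Theorems 4.1 and 5.1 together prove Theorem 1.1.

## 6. Conclusion and Future Directions

Under random arrivals, prediction intervals of any finite accuracy allow a ratio above $1/e$ for edge-weighted bipartite matching. For wide intervals, the optimal advantage is the same as for a single item, including its leading constant.

Two questions remain. First, we do not determine the exact value of $\Gamma_{\rm sec}(\Delta)$ for fixed $\Delta>1$. The error term in Theorem 1.1 decays slowly, so Section 3 gives the useful guarantees at moderate accuracy. Second, it would be valuable to have comparably explicit bounds for matching at moderate $\Delta$, connecting our result to the vertex-weighted case $\Delta=1$.

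## References

- Antoniadis, A., Gouleakis, T., Kleer, P., and Kolev, P. Secretary and online matching problems with machine learned advice. In *NeurIPS*, 2020.
- Beyhaghi, H., He, T. Z., and Musco, C. Constrained online selection with predictions: Matroid secretary, knapsack, and matching. arXiv:2611.29952, 2026.
- Bickel, P. J. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9(6), 1981.
- Buchbinder, N., Jain, K., and Singh, M. Secretary problems via linear programming. *Mathematics of Operations Research*, 39(1), 2014.
- Correa, J., Dütting, P., Fischer, F., and Schewior, K. Prophet inequalities for i.i.d. random variables from an unknown distribution. In *EC*, pp. 3–17, 2019.
- Dynkin, E. B. The optimum choice of the instant for stopping a Markov process. *Soviet Mathematics*, 4:627–629, 1963.
- Fujii, K. and Yoshida, Y. The secretary problem with predictions. arXiv:2306.08340, 2023.
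- Gravin, N., Sun, E., and Tang, Z. G. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418, 2022.
- Jiang, Z., Lu, P., Tang, Z. G., and Zhang, Y. Online selection problems against constrained adversary. In *ICML*, PMLR 139, pp. 5002–5012, 2021.
- Kesselheim, T., Radke, K., Tönnis, A., and Vöcking, B. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In *ESA*, 2013.
- Korula, N. and Pál, M. Algorithms for secretary problems on graphs and hypergraphs. In *ICALP*, 2009.
- Ma, W. and Simchi-Levi, D. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. *Operations Research*, 68(6), 2020. arXiv:1905.04770.
- Mahdian, M., Mao, J., Sun, E., Wang, K., and Wang, Y. Additively competitive secretaries. arXiv:2602.12632, 2026.
- Peng, B. and Tang, Z. G. Harmonic ranking for edge-weighted oblivious matching. arXiv:2608.12176, 2026.
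- Reiffenhäuser, R. An optimal truthful mechanism for the online weighted bipartite matching problem. In *SODA*, pp. 1982–1993, 2019.
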